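\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Reputation-based Persuasion Platforms\\ Beyond Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Arieli, Madmon and Tennenholtz, a platform informs a discounting sender about users of finitely many types. On some signals it requests a truthful report of a binary product quality, and it expels the sender for a lie there. The platform maximizes long-run average user utility. Those authors reduced the choice of a stationary policy to a non-convex program and left its solution open. We solve it in closed form. We then drop stationarity, and solve the problem over all incentive-compatible policies that depend on past signals and use the same expulsion rule. Outside two explicit parameter ranges, in which the platform always or never makes requests, a finite \emph{ladder} is optimal: each request restarts a fixed schedule along which the sender's payoff falls. The ladder strictly beats every stationary policy, by a factor that is unbounded across instances, and its value can be approximated by small linear programs. If an uninformed sender would serve every type, the solution stays optimal even when the platform may use past types, past user feedback and hidden randomization in any way.
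\end{abstract}

\section{Introduction}

\paragraph{Persuasion platforms with reputation}
An online marketplace knows more about its users than its sellers do, and a seller knows more about its product than the users do. \citet{amt}, henceforth AMT, model this as two layers of persuasion. The platform tells a sender something about the current user, and the sender then decides how often to recommend a low-quality product to that user. When the interaction is repeated, the platform can mark some of its signals as \emph{requests} for truthful behavior. A sender that sells a low-quality product after a request is expelled.

The main theorem of AMT (their Theorem 3) concerns stationary policies. It states that some optimal policy is Pareto-efficient and, when no request is made, holds the sender to the payoff of the user-optimal segmentation of \citet{bbm}. It does not determine the probability of a request, the users who receive it, or the optimal value. These are left to a non-convex program, whose solution AMT pose as an open problem. They also remark that stationarity may cost the users some welfare.

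\paragraph{Ladder policies}
A request is obeyed exactly when the sender's continuation value is at least a constant $K$. A stationary policy that makes requests must therefore leave the sender $K$ at all times. But the constraint applies only right after a request. Since the sender discounts and the platform does not, it is cheaper to compensate the sender immediately and to take the surplus back later.

This leads to policies that count the periods since the last request. For an initial stretch, which may be empty, the platform reveals the user's type and lets the sender exploit it. It then moves to the user-optimal segmentation, and makes requests for a weakly growing share of the users who are easiest to persuade. The next request resets the count. We call such a policy a ladder.

\paragraph{Our contribution}
We obtain three results.
\begin{enumerate}
\item We solve the stationary problem in closed form (Theorem \ref{thm:stat}). One optimal policy makes requests independently of the user's type.
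\item Our main result (Theorem \ref{thm:main}) solves the problem over all incentive-compatible policies that depend on the history of signals, with the expulsion rule of AMT. It identifies exactly when stationarity is costly, and shows that a finite ladder is optimal in all such cases. The loss from stationarity can be an arbitrarily large factor. Linear programs with $O(T)$ variables give the optimal value to within $1/T$, whatever the discount factor.
\item We consider mechanisms that may also use past types and past feedback, keep hidden records, and expel at will. Our solution remains optimal among them if an uninformed sender would serve every type, or if $K$ is below an explicit bound (Theorem \ref{thm:gen}). In the other cases we prove only an upper bound for such mechanisms.
\end{enumerate}

\paragraph{Paper structure}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:stat} presents the model and the stationary solution. Section \ref{sec:dyn} defines ladders, states and proves the main theorem, treats general mechanisms, and works through an example. Section \ref{sec:disc} concludes. The lemmas are proved in the appendix.

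\section{Related Work}\label{sec:related}

The closest work is that of AMT. We take from it the model, which builds on Bayesian persuasion \citep{kg}, and the translation of lying probabilities into prices. The deviation calculation behind Lemma \ref{lem:ic} is also theirs. We observe that one of their $n$ incentive constraints implies all the others, which is what makes the stationary problem easy. Like them, we use the segmentation of \citet{bbm} as a building block.

Other work studies long-run incentives for honest advice. \citet{bq} ask when such incentives can replace a sender's commitment power. \citet{ae} study a sender who manages a given credibility score, whereas here the platform designs the rules. In \citet{fgmr} a platform segments a market dynamically in order to learn valuations, and the sellers are short-lived.

The idea of paying the less patient party early is well known \citep{lp}. \citet{oz} show that contracts with an impatient agent may oscillate, and \citet{klm} obtain contracts that restart in a screening problem with unequal discounting. Ladders are in the same spirit. What has to be determined here is how the timing interacts with segmentation, since the users chosen for a request change the market that the sender faces otherwise. Our proofs use occupation measures, as in constrained Markov decision processes \citep{altman}, and a recursion in a Lagrange multiplier, as in \citet{mm}.

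\section{Stationary Persuasion Platforms}\label{sec:stat}

\subsection{The Model}

In each period $t=0,1,\dots$ a new user arrives. Its type is drawn independently from a full-support prior $x^*$ on $\theta_1<\dots<\theta_n$, where $\theta_1>0$. Independently, the product has high quality with probability $\mu\in(0,1)$. A purchase gives a user of type $\theta$ the utility $\theta$ if quality is high and $-1$ if it is low, and it gives the sender $1$. Without a purchase both get $0$.

The platform sees the type and sends a signal. The sender then commits to the current user to recommend a high-quality product always, and a low-quality one with some probability $p$. The user follows the recommendation if and only if $p\le\mu\theta/(1-\mu)$, and otherwise does not buy. As in AMT, these thresholds are probabilities, so we assume that they are at most $1$.

Following AMT, call $v=\mu+(1-\mu)p\in[\mu,1]$ the \emph{price} and $v_k=\mu(1+\theta_k)$ the \emph{valuation} of type $k$. Type $k$ follows the recommendation if and only if $v\le v_k$. In that case the sender expects $v$, the user expects $v_k-v$, and a low-quality product is sold with probability $v-\mu$. Truthful behavior is the price $\mu$.

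\begin{definition}
A \emph{policy} assigns to each finite history of signals a signaling scheme with finitely many signals, and a subset of these signals, called \emph{requests}. The sender is expelled if and only if it sells a low-quality product after a request. A policy is \emph{stationary} if the scheme and the subset do not depend on the history.
\end{definition}

Public lotteries can be included in the signals. The sender maximizes its discounted payoff, with discount factor $\delta\in(0,1)$ and normalized by $1-\delta$. After expulsion it gets $\bar u$ in every period, and users get $0$.

The \emph{truthful strategy} sets the price $\mu$ after a request, and the lowest myopically optimal price after any other signal. A policy is \emph{incentive-compatible} (IC) if this strategy is a best response. The \emph{value} of an IC policy is the limit superior of the time average of the users' expected utility. An \emph{optimal} policy maximizes the value among IC policies. Restricted to stationary policies, this is the problem of AMT.

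\subsection{Market Segmentation}

Let
\[
F_k=\sum_{i\ge k}x_i^*,\qquad M=\sum_k x_k^*v_k,\qquad \Pi=\max_k v_kF_k .
\]
Thus $M$ is the largest total surplus in a period, and $\Pi$ is the payoff of an uninformed sender. We have $\mu<v_1\le\Pi\le M$, and $\Pi<M$ if $n\ge2$. Let $v^*$ be the lowest valuation that attains $\Pi$, and put $d=v^*-\mu\in(0,1)$. As in AMT, we assume $\bar u<\Pi$.

We use the following result of \citet{bbm}. Every finitely supported distribution of positive valuations has a finite segmentation such that the lowest valuation of each segment is an optimal price in it, and the seller's total revenue equals its revenue from the best uniform price. We call this the \emph{BBM segmentation}. Applied to $x^*$, it gives the sender $\Pi$ and the users $M-\Pi$.

\subsection{Optimal Stationary Policy: A Closed Form}

The parameters $\delta$ and $\bar u$ enter the incentive constraints through the number
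\[
K=\bar u+\frac{1-\delta}{\delta}.
\]

\begin{lemma}\label{lem:ic}
A policy is IC if and only if, after every positive-probability history that ends with a request, the sender's value from playing truthfully from the next period on is at least $K$.
\end{lemma}

\begin{theorem}\label{thm:stat}
Let $V^*=\min\{\Pi,\max\{\mu,K\}\}$. The largest value of a stationary IC policy is $M-V^*$. It is attained by making a request with probability $(\Pi-V^*)/(\Pi-\mu)$, independently of the type, and otherwise using the BBM segmentation of $x^*$.
\end{theorem}

\begin{proof}
Let $V$ be the sender's payoff under a stationary IC policy. The value is at most $M-V$, and $V\ge\mu$. If requests have positive probability, then $V\ge K$ by Lemma \ref{lem:ic}. If they do not, then $V\ge\Pi$, because the sender can ignore the signals. In both cases $V\ge V^*$.

The stated policy gives the sender $V^*$ and the users $M-V^*$. It makes requests only if $K<\Pi$, and then $V^*\ge K$. Hence it is IC.
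\end{proof}

In the notation of AMT, their program is solved by $x^T=x^F=x^*$. Their simulations suggest that optimal requests favor the users who are hardest to persuade. Theorem \ref{thm:stat} shows that optimality does not force such a bias.

\section{History-dependent Persuasion Platforms}\label{sec:dyn}

\subsection{Ladder Policies}

We first determine how many requests are needed to hold the sender to a payoff $u$ in a single period. For $u\in[\mu,M]$ define
\[
\psi(u)=\max\Big\{0,\ \max_k\frac{v_kF_k-u}{v_k-\mu}\Big\}.
\]
This function is convex and piecewise linear. It decreases strictly from $\psi(\mu)=1$ to $\psi(\Pi)=0$, and vanishes on $[\Pi,M]$. Also
\begin{equation}\label{eq:slope}
\psi(u)\ge(\Pi-u)/d,
\end{equation}
with equality for all $u\le\Pi$ close enough to $\Pi$. The \emph{corners} are $\mu$, $M$, and the points where the slope of $\psi$ changes. At most $n$ corners lie below $\Pi$.

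Define a one-period scheme $\sigma[u]$ as follows.
\begin{itemize}
\item If $u\le\Pi$, make a request for the mass $\psi(u)$ of users with the highest types, splitting the marginal type at random. Apply the BBM segmentation to the remaining users.
\item If $u>\Pi$, make no request. With probability $(u-\Pi)/(M-\Pi)$ reveal the type, and otherwise use the BBM segmentation of $x^*$.
\end{itemize}

\begin{lemma}\label{lem:stage}
Suppose that a one-period scheme makes a request with probability $\alpha$ and gives the truthful sender $u$. Then $u\in[\mu,M]$, $\alpha\ge\psi(u)$, and the users get at most $M-u$. The scheme $\sigma[u]$ gives the sender $u$ and the users $M-u$, and has $\alpha=\psi(u)$.
\end{lemma}

\begin{definition}
A \emph{ladder} is given by \emph{rungs} $M\ge u_0\ge u_1\ge\dots\ge u_T\ge\mu$ with $u_T<\Pi$. The platform keeps a counter $j$, initially $0$, and uses the scheme $\sigma[u_j]$. After a request the counter returns to $0$. After any other signal it moves to $\min\{j+1,T\}$.
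\end{definition}

Under a ladder every user follows the recommendation. The total surplus is therefore $M$ in each period, and the outcome is Pareto-efficient.

\subsection{Optimal Platform Policy Characterization}

If $n=1$, let $\bar K=\Pi$. Otherwise let $D=M-\Pi$, $m=\lfloor d/D\rfloor$, and
\[
\bar K=\Pi+(1-\delta^m)D+(1-\delta)\delta^m(d-mD).
\]
For $n\ge 2$ we have $\Pi<\bar K<M$.

\begin{theorem}\label{thm:main}
Among all IC policies, stationary or not:
\begin{enumerate}
\item If $K\le\mu$, it is optimal to make a request in every period. The value is $M-\mu$.
\item If $K\ge\bar K$, it is optimal to make no requests and to use the BBM segmentation of $x^*$ in every period. The value is $M-\Pi$.
\item If $\mu<K<\bar K$, some ladder is optimal, and its value strictly exceeds that of every stationary IC policy. The ladder can be chosen so that the sender's value after each request is exactly $K$, the last rung is a corner, and at most one rung lies strictly between any two consecutive corners.
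\end{enumerate}
\end{theorem}

In the third case the platform reveals the type for some number of periods, possibly zero, and mixes full revelation with BBM in at most one period. From then on it uses BBM on the users without a request, as in the theorem of AMT, while the share of requests weakly grows. For $\Pi\le K<\bar K$, no stationary policy improves on the one-shot solution, but a ladder does.

The proof also yields a way to compute the optimum. Consider the linear constraints
\begin{equation}\label{eq:cone}
\begin{gathered}
0\le S_{j+1}\le S_j,\qquad \mu S_j\le U_j\le MS_j,\\
(v_k-\mu)(S_j-S_{j+1})\ge v_kF_kS_j-U_j\quad\text{for all }k.
\end{gathered}
\end{equation}
Here $S_j$ stands for the frequency of the counter value $j$, and $U_j$ for $S_ju_j$.

\begin{corollary}\label{cor:lp}
Let $\mu<K<\bar K$ and $T\ge1$. For each corner $b<\Pi$, consider the linear program
\begin{align*}
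\min\quad&\sum_{j<T}U_j+\frac{bS_T}{\psi(b)}\\
\text{s.t.}\quad&\eqref{eq:cone}\text{ for all }j<T,\qquad \sum_{j<T}S_j+\frac{S_T}{\psi(b)}=1,\\
&\sum_{j<T}\delta^j(U_j-KS_j)+\frac{\delta^T(b-K)S_T}{1-\delta+\delta\psi(b)}\ge0 .
\end{align*}
Let $g_T$ be the least value of these programs. Its solution defines an IC policy with at most $T+1$ states and value $M-g_T$. This policy is within $1/T$ of optimal, and it is exactly optimal for all sufficiently large $T$.
\end{corollary}

\begin{corollary}\label{cor:gap}
For every $\delta$, the ratio of the optimal value to the best stationary value is unbounded across instances, even with $n=1$.
\end{corollary}

AMT motivate stationarity by fairness: a user's expected utility should not depend on its arrival date. A ladder can meet this requirement at no cost. Draw the initial counter publicly from the invariant distribution of the counter. The value and the condition in Lemma \ref{lem:ic} are unchanged, and each type then has the same ex ante utility at every date.

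\subsection{Proof of Theorem \ref{thm:main}}

We reduce the problem to the choice of one repeating cycle, and then find the best cycle.

Call a pair $(\alpha,u)$ \emph{admissible} if $u\in[\mu,M]$ and $\psi(u)\le\alpha\le1$. A \emph{cycle} $C$ is a sequence $(\alpha_j,u_j)_{j\ge0}$ of admissible pairs. Put $S_0=1$, $S_{j+1}=S_j(1-\alpha_j)$, and
\[
L(C)=\sum_jS_j,\qquad I(C)=\sum_j\delta^jS_j(u_j-K).
\]
Entries with $S_j=0$ play no role. A cycle is \emph{feasible} if its length $L(C)$ is finite and $I(C)\ge0$. Its \emph{rent} is then $\sum_jS_ju_j/L(C)$. Let $g$ be the infimum of the rents of feasible cycles, with $g=\infty$ if there are none.

A cycle defines a counter policy. At counter $j$, use $\sigma[u_j]$. Reset the counter after every request, and also after a public lottery chosen so that the total reset probability is $\alpha_j$. Otherwise increase the counter by one. Ladders are counter policies with $\alpha_j=\psi(u_j)$.

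\begin{lemma}\label{lem:impl}
The counter policy of a feasible cycle is IC, and its value is $M$ minus the rent. If $I(C)=0$, the sender's value after each reset is $K$.
\end{lemma}

The next lemma shows that memory beyond the counter is of no use. We state it for abstract processes, since it is needed again in Section \ref{sec:gen}.

\begin{lemma}\label{lem:avg}
Let $(\F_t)$ be a filtration. Let $u_t\in[\mu,M]$ be $\F_t$-measurable, and let $R_t\in\F_{t+1}$ be events with $\Prob(R_t\mid\F_t)\ge\psi(u_t)$. Put $W_t=(1-\delta)\E[\sum_{i\ge0}\delta^iu_{t+i}\mid\F_t]$, and suppose that $W_{t+1}\ge K$ almost surely on $R_t$. Then
\[
\liminf_{H\to\infty}\frac1H\sum_{t<H}\E u_t\ \ge\ \min\{g,\Pi\}.
\]
\end{lemma}

The last two lemmas describe the best cycle and determine when it improves on BBM.

\begin{lemma}\label{lem:shape}
Suppose that $K>\mu$ and $g<\Pi$. Then some feasible cycle has rent $g$. Every such cycle has $I(C)=0$ and, on the indices with $S_j>0$:
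\begin{enumerate}
\item $\alpha_j=\psi(u_j)$;
\item $u_j$ is non-increasing;
\item at most one index has $u_j$ strictly between any two given consecutive corners.
\end{enumerate}
If in addition $K<\Pi$, then $g<K$.
\end{lemma}

\begin{lemma}\label{lem:thr}
$g<\Pi$ if and only if $K<\bar K$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix an IC policy. Let $\F_t$ be generated by the signals before period $t$. Let $u_t$ be the truthful sender's expected payoff in period $t$ given $\F_t$, and let $R_t$ be the event of a request in period $t$. By Lemmas \ref{lem:ic} and \ref{lem:stage}, the hypotheses of Lemma \ref{lem:avg} hold, and the users' expected utility in period $t$ is at most $M-\E u_t$. So every IC policy has value at most
\begin{equation}\label{eq:val}
M-\min\{g,\Pi\}.
\end{equation}

If $K\le\mu$, the policy that always makes a request is IC and attains \eqref{eq:val}, since $g\ge\mu$. If $K\ge\bar K$, then $g\ge\Pi$ by Lemma \ref{lem:thr}, and repeating BBM attains \eqref{eq:val}.

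Let $\mu<K<\bar K$. Then $g<\Pi$, and we take a cycle with rent $g$ from Lemma \ref{lem:shape}. If some $S_j$ vanishes, the last index $T$ with $S_T>0$ has $\psi(u_T)=1$, so $u_T=\mu$. Otherwise, properties 2 and 3 imply that $u_j$ equals a fixed corner from some index $T$ on. This corner lies below $\Pi$ because the length is finite. In both cases the counter policy is a ladder of the stated form, and by Lemma \ref{lem:impl} it is IC and attains \eqref{eq:val}.

Finally, $g<\min\{K,\Pi\}$ by Lemmas \ref{lem:shape} and \ref{lem:thr}. By Theorem \ref{thm:stat}, the ladder is strictly better than every stationary IC policy.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lp}}]
Dividing a feasible solution by $S_0>0$ gives a feasible cycle that repeats $(\psi(b),b)$ from index $T$ on. Its rent is the objective. Conversely, every such cycle gives a feasible solution. Lemma \ref{lem:impl} now supplies the policy, and Theorem \ref{thm:main} gives $g_T=g$ for large $T$.

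For the error bound, take a cycle with rent $g$ and truncate it by setting $\alpha_{T-1}=1$. The terms $\delta^jS_j(u_j-K)$ sum to zero, and are first nonnegative and then nonpositive. Their partial sums are thus nonnegative, so the truncated cycle is feasible. For the original cycle, \eqref{eq:slope} and $g<\Pi$ give
\[
\sum_{j<T}S_j(u_j-g)=\sum_{j\ge T}S_j(g-u_j)\le d\sum_{j\ge T}S_j\alpha_j=dS_T\le\frac dT\sum_{j<T}S_j .
\]
Hence $g_T\le g+d/T<g+1/T$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gap}}]
Let $n=1$, so that $\Pi=M$, and fix $N\ge1$. Choose $\bar u$ so that $K\in(\mu,M)$ solves $\sum_{j<N}\delta^j(M-K)=\delta^N(K-\mu)$. The ladder with $N$ rungs equal to $M$ and last rung $\mu$ has $I=0$, and its value is $(M-\mu)/(N+1)$. The best stationary value is $M-K\le\delta^N(M-\mu)$. The ratio is at least $\delta^{-N}/(N+1)$, which tends to infinity.
\end{proof}

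\subsection{Beyond Signal Histories}\label{sec:gen}

So far, as in AMT, a lie has no consequences unless it follows a request. We now remove this restriction.

In a \emph{general mechanism}, the signals and the end-of-period expulsion decisions may depend arbitrarily on the types and signals so far, on the feedback so far, and on private randomization. The feedback is the one in AMT: after each period the platform learns whether a low-quality product was sold, and nothing else about the trade. The sender observes the signals, its own trades, and whether it has been expelled. It plays some best response, and the value is defined as before.

Let $d_1=v_1-\mu$ and $\psi_1(u)=\max\{0,(v_1-u)/d_1\}$. Define $g_1$ like $g$, with $\psi_1$ in place of $\psi$.

\begin{lemma}\label{lem:gen}
For every general mechanism and every best response of the sender, the value is at most $M-\min\{g_1,v_1\}$.
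\end{lemma}

Let $a^*$ be the minimum of $1$ and the numbers $v_k(1-F_k)/(v_k-v_1)$ for $k\ge2$. It is positive.

\begin{theorem}\label{thm:gen}
The policy of Theorem \ref{thm:main} is optimal among all general mechanisms if
\[
\text{(a) } v^*=v_1\qquad\text{or}\qquad\text{(b) } K\le\mu+\frac{a^*d_1}{1+\delta a^*}.
\]
In case (b), if $K>\mu$, a ladder with two rungs is optimal, and the value is
\[
M-\mu-\frac{(K-\mu)\,d_1}{d_1+(1-\delta)(K-\mu)}.
\]
\end{theorem}

\begin{proof}
In case (a) we have $\Pi=v_1$ and $\psi=\psi_1$, so the bound of Lemma \ref{lem:gen} equals \eqref{eq:val}. If $K\le\mu$, the claim holds because no mechanism gives the users more than $M-\mu$.

It remains to treat (b) with $\epsilon=K-\mu>0$. Put
\[
a=\frac{\epsilon}{d_1-\delta\epsilon}\in(0,a^*],\qquad r=\frac{\epsilon d_1}{d_1+(1-\delta)\epsilon}.
\]
Since $a(v_k-v_1)\le v_k(1-F_k)$ for all $k$, we have $\psi(\mu+ad_1)=1-a$. The ladder $(\mu+ad_1,\mu)$ therefore has $I=ad_1-\epsilon-\delta a\epsilon=0$. Its rent is $\mu+ad_1/(1+a)=\mu+r$, which is less than $v_1$.

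By Lemma \ref{lem:gen}, it suffices to show that $g_1\ge\mu+r$. Take a feasible cycle for $\psi_1$ and let $E_j=S_j(u_j-\mu)\ge0$. Admissibility gives $S_{j+1}\le E_j/d_1$, and $I\ge0$ gives $\sum_j\delta^jS_j\le\sum_j\delta^jE_j/\epsilon$. Hence
\[
L=\sum_j\delta^jS_j+\sum_j(1-\delta^{j+1})S_{j+1}\le\sum_jE_j\Big(\frac{\delta^j}{\epsilon}+\frac{1-\delta^{j+1}}{d_1}\Big).
\]
As $\delta\epsilon<d_1$, the term in parentheses is largest at $j=0$, where it equals $1/r$. So the rent $\mu+\sum_jE_j/L$ is at least $\mu+r$.
\end{proof}

\subsection{A Numerical Example: Two User Types}

AMT simulate the instance $\mu=1/2$, $\theta_1=0.1$, $\theta_2=0.7$, $\bar u=0.1$, in which $v_1=0.55$ and $v_2=0.85$. Their priors $(0.5,0.5)$ and $(0.7,0.3)$ satisfy $v^*=v_1$, so Theorem \ref{thm:gen} applies to them for every $\delta$. We solve their remaining prior, $x^*=(0.3,0.7)$, at $\delta=2/3$.

\paragraph{The optimal ladder}
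Here $\Pi=0.595$, $M=0.76$, $K=0.6$ and $\bar K\approx0.690$. Since $K>\Pi$, the best stationary policy makes no requests and has value $0.165$. The corners are $0.5$, $0.5425$, $0.595$ and $0.76$, and $\psi(0.5425)=0.15$.

The ladder $(179/260,\ 0.5425)$ has $I=0$ and rent $73/130$. Its value is about $0.198$, a gain of $20\%$. In the period after a request it reveals the type with probability about $0.57$. In every later period it makes a request with probability $0.15$, and only for users of type $\theta_2$.

\paragraph{A certificate of optimality}
Let $Q_0=0$ and $Q_j=(66-69\delta^j)/520$ for $j\ge1$. For every admissible pair $(\alpha,u)$,
\[
Q_j\ \ge\ \tfrac{73}{130}-u+\delta^j(u-K)+(1-\alpha)Q_{j+1}.
\]
For $j=0$ this follows from $Q_1=K-73/130$. For $j\ge1$, equality holds at $(0.15,0.5425)$. This pair maximizes the right side, because $Q_{j+1}/(1-\delta^j)$ lies between $v_1-\mu=0.05$ and $v_2-\mu=0.35$. Multiplying by $S_j$ and summing along any feasible cycle gives $\sum_jS_j(u_j-73/130)\ge I\ge0$. So $g=73/130$.

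\section{Discussion}\label{sec:disc}

We solved the platform's problem first for stationary policies, and then for all policies that depend on past signals and expel the sender only for a lie after a request. The two solutions use information differently. A stationary platform never needs to give the sender more than the BBM payoff on the users without a request. A platform with memory can use detailed user information as a prompt payment for honesty. This lets it benefit from requests for which the threat of expulsion is too weak under stationarity.

Two questions remain. Outside the cases of Theorem \ref{thm:gen}, we have not determined the best general mechanism. A mild penalty for lies on ordinary signals changes the prices that the sender prefers, and may let the platform pool more users at a low price. Also, Corollary \ref{cor:lp} bounds the number of states needed for a given accuracy, but we give no explicit bound on the number of rungs of an exactly optimal ladder.

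\appendix
\section{Omitted Proofs}

We use two telescoping identities. The first holds for every cycle, and the second for every cycle of finite length:
\begin{equation}\label{eq:tel}
\sum_j\delta^jS_j(1-\delta+\delta\alpha_j)=1,\qquad \sum_jS_j\alpha_j=1 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:ic}}

\begin{proof}
Until expulsion, the law of future signals and types depends only on past signals. The sender thus faces a discounted decision problem with bounded payoffs, and it suffices to check one-shot deviations at signal histories of positive probability. After a signal that is not a request, the price does not affect the future, so the myopic price is optimal.

Consider a request with truthful continuation value $W$. Suppose that the sender sets a price $v$, which the user follows with posterior probability $\phi$. It is expelled with probability $(v-\mu)\phi$, so its gain is
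\[
(1-\delta)(v\phi-\mu)-\delta(v-\mu)\phi\,(W-\bar u)
=\delta(v-\mu)\phi\,(K-W)-(1-\delta)\mu(1-\phi).
\]
If $W\ge K$, this is nonpositive for every $v$. If $W<K$, it is positive for $v=v_1$, where $\phi=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stage}}

\begin{proof}
The price $\mu$ is always available and total surplus is at most $M$. Hence $u\in[\mu,M]$ and the users get at most $M-u$. Setting the price $v_k$ after all signals that are not requests earns at least $v_k(F_k-\alpha)$ on these signals. Thus $u\ge\mu\alpha+v_k(F_k-\alpha)$ for all $k$, which gives $\alpha\ge\psi(u)$.

Under $\sigma[u]$ every user follows the recommendation, so total surplus is $M$. For $u>\Pi$, the sender gets $M$ from full revelation and $\Pi$ from BBM, which average to $u$. For $u\le\Pi$, let $\alpha=\psi(u)$. The mass of users with valuation at least $v_k$ and no request is $\max\{0,F_k-\alpha\}$. Since $F_1-\alpha\ge0$, the sender gets
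\[
\mu\alpha+\max_kv_k(F_k-\alpha)=\max_k\{v_kF_k-\alpha(v_k-\mu)\}=u,
\]
where the last equality is the definition of $\psi(u)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:impl}}

\begin{proof}
Let $W$ be the truthful sender's value at counter $0$, and let $\beta=\sum_j\delta^{j+1}S_j\alpha_j<1$. Splitting at the first reset gives $W-K=(1-\delta)I(C)+\beta(W-K)$. So $W-K$ has the sign of $I(C)$. Every request is followed by a reset, so Lemma \ref{lem:ic} shows that the policy is IC. By Lemma \ref{lem:stage} and the renewal-reward theorem, the value is $\sum_jS_j(M-u_j)/L(C)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:avg}}

\begin{proof}
Define $A_0=0$. Let $A_{t+1}=0$ on $R_t$, and $A_{t+1}=A_t+1$ otherwise. By a diagonal argument, choose horizons $H\to\infty$ along which the limit inferior is attained and all the limits
\[
s_j=\lim\frac1H\sum_{t<H}\Prob(A_t=j),\qquad y_j=\lim\frac1H\sum_{t<H}\E\big[u_t\mathbf 1_{A_t=j}\big]
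\]
exist. We have $\sum_js_j\le1$ and $\mu s_j\le y_j\le Ms_j$.

\emph{Admissibility.} We have $\Prob(A_{t+1}=j+1)\le\E[(1-\psi(u_t))\mathbf 1_{A_t=j}]$. Averaging over $t$ and applying Jensen's inequality gives
\begin{equation}\label{eq:adm}
s_{j+1}\le s_j\big(1-\psi(y_j/s_j)\big)
\end{equation}
when $s_j>0$. If $s_j=0$, then $s_{j+1}=0$.

\emph{Incentives.} Let $\Phi_t=\delta^{A_t}(W_t-K)$, which is uniformly bounded. We have
\[
\Phi_{t+1}\ge\delta^{A_t+1}(W_{t+1}-K).
\]
Off $R_t$ this is an equality, and on $R_t$ it follows from $W_{t+1}\ge K$. Since $W_t=(1-\delta)u_t+\delta\E[W_{t+1}\mid\F_t]$, we obtain
\[
(1-\delta)\,\E\big[\delta^{A_t}(u_t-K)\big]\ge\E\Phi_t-\E\Phi_{t+1}.
\]
Averaging over $t<H$ and using dominated convergence in $j$ gives
\begin{equation}\label{eq:inc}
\sum_j\delta^j(y_j-Ks_j)\ge0 .
\end{equation}

\emph{Long waits.} Fix $J\ge1$. On each path, at most $H/J$ dates $t<H$ satisfy both $R_t$ and $A_t\ge J$. By \eqref{eq:slope}, $u_t\ge\Pi-d\,\Prob(R_t\mid\F_t)$. Applying this on $\{A_t\ge J\}$ shows that the limit inferior is at least
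\[
\sum_{j<J}y_j+\Pi\Big(1-\sum_{j<J}s_j\Big)-\frac dJ .
\]
Letting $J\to\infty$, it is at least $\sum_jy_j+\Pi(1-\sum_js_j)$.

If $s_0=0$, all $s_j$ vanish and this bound is $\Pi$. Otherwise, by \eqref{eq:adm} and \eqref{eq:inc}, the numbers $S_j=s_j/s_0$ and $u_j=y_j/s_j$ define a feasible cycle. Then $\sum_jy_j\ge g\sum_js_j$, and the bound is at least $\min\{g,\Pi\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shape}}

\begin{proof}
If $K\ge M$, every feasible cycle has rent $M\ge\Pi$. So the assumption $g<\Pi$ implies $K<M$.

\emph{Step 1: existence.} In the coordinates $(S_j,U_j)$ with $U_j=S_ju_j$, the cycles are the solutions of \eqref{eq:cone} with $S_0=1$. They form a convex set that is compact in the product topology, and $I$ is affine and continuous on it. Let $e_j=u_j+d\alpha_j-\Pi$, which is nonnegative by \eqref{eq:slope}, and define
\[
G(C)=\sum_jS_j(e_j+\Pi-g)-d .
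\]
Each summand is nonnegative, affine and continuous. Hence $G$ is lower semicontinuous, and $G\ge(\Pi-g)L-d$. If $L=\infty$ then $G=\infty$. If $L<\infty$ then, by \eqref{eq:tel}, $G=\sum_jS_j(u_j-g)$. In particular, $G\ge0$ on feasible cycles.

A feasible cycle with rent $g'<\Pi$ has $G=(g'-g)L$, and so $L\le d/(\Pi-g')$. Therefore $G\to0$ along any sequence of feasible cycles whose rents tend to $g$. A limit point has $G\le0$ and $I\ge0$, so it is feasible and has rent $g$.

Let $C^*=(\alpha_j,u_j)_j$ be any feasible cycle with rent $g$. Since $I(C^*)\ge0$ and $K>\mu$, we have $g>\mu$.

\emph{Step 2: a multiplier.} For $\rho\ge0$ let
\[
Q(\rho)=\max_C\{\rho I(C)-G(C)\}.
\]
The maximum is attained by a cycle of finite length, and $Q$ is continuous because $I$ is bounded. Taking $C=C^*$ gives $Q\ge0$. The one-period cycle $(\alpha_0,u_0)=(1,\mu)$ gives $Q(0)\ge g-\mu>0$.

On the convex set of cycles of finite length, the affine function $G$ has minimum $0$ subject to $I\ge0$. The one-period cycle $(1,M)$ satisfies this constraint strictly. By the Lagrange multiplier theorem for convex programs with a strictly feasible point \citep[Section 8.3]{luen}, there is a $\rho\ge0$ with $Q(\rho)=0$. Let $\eta>0$ be the smallest such $\rho$. From $0\le\eta I(C^*)\le Q(\eta)=0$ we get $I(C^*)=0$, and $C^*$ attains $Q(\eta)$.

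\emph{Step 3: a recursion.} Splitting a cycle into its first pair and its tail gives
\begin{equation}\label{eq:bell}
Q(\rho)=\max_{(\alpha,u)\text{ admissible}}\big\{g-u+\rho(u-K)+(1-\alpha)Q(\delta\rho)\big\}.
\end{equation}
Put $\rho_j=\eta\delta^j$. By induction, whenever $S_j>0$, the tail of $C^*$ from index $j$ attains $Q(\rho_j)$, and $(\alpha_j,u_j)$ attains the maximum in \eqref{eq:bell} at $\rho_j$. The choice of $\eta$ gives $Q(\delta\rho_j)>0$. Hence $\alpha_j=\psi(u_j)$, which is property 1, and
\begin{equation}\label{eq:gam}
u_j\text{ minimizes }\psi(u)+\gamma_ju\text{ on }[\mu,M],\qquad\text{where }\gamma_j=\frac{1-\rho_j}{Q(\delta\rho_j)}.
\end{equation}

\emph{Step 4: the function $Q(\delta\rho)/(1-\rho)$ is strictly increasing on $[0,1)$.} With $\lambda=\rho/(1-\rho)$, it equals
\[
\max_{C:\,L(C)<\infty}\big\{-G(C)+\lambda\big(\delta I(C)-G(C)\big)\big\},
\]
which is convex in $\lambda$. Let $q=Q(0)>0$. It suffices to find a cycle $C^0$ with $G(C^0)=-q$ and $\delta I(C^0)+q>0$.

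By \eqref{eq:bell} at $\rho=0$, every admissible pair satisfies $u-g+q\alpha\ge0$, with equality for some pair $(\alpha^0,u^0)$. Here $\alpha^0>0$, since $\alpha^0=0$ would force $u^0\ge\Pi>g$. Let $C^0$ repeat this pair forever. Then $G(C^0)=(u^0-g)/\alpha^0=-q$ and
\[
\delta I(C^0)+q=\frac{\delta(u^0-K)}{1-\delta+\delta\alpha^0}+q=\frac{(1-\delta)q-\delta(K-g)}{1-\delta+\delta\alpha^0}.
\]
Suppose that the numerator is not positive, so that $K-g\ge(1-\delta)q/\delta$. Along $C^*$ put $f_j=u_j-g+q\alpha_j\ge0$. From $G(C^*)=0$ and \eqref{eq:tel} we get $\sum_jS_jf_j=q$. Using \eqref{eq:tel} again,
\begin{align*}
I(C^*)&=\sum_j\delta^jS_j\big(f_j-q\alpha_j-(K-g)\big)\\
&\le\sum_jS_jf_j-\frac q\delta\sum_j\delta^jS_j(1-\delta+\delta\alpha_j)=q-\frac q\delta<0 .
\end{align*}
This contradicts feasibility, and proves the claim.

\emph{Step 5: the shape.} By \eqref{eq:gam}, $u_j=M$ if $\rho_j>1$, $u_j\in[\Pi,M]$ if $\rho_j=1$, and $u_j\le\Pi$ if $\rho_j<1$. On the indices with $\rho_j<1$, Step 4 shows that $\gamma_j$ is positive and strictly increasing. For $\gamma<\gamma'$, every minimizer of $\psi(u)+\gamma'u$ is at most every minimizer of $\psi(u)+\gamma u$. This proves property 2.

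A minimizer lies strictly between two consecutive corners only if $-\gamma_j$ is the slope of $\psi$ there. All slopes are nonpositive, and the nonnegative $\gamma_j$ are distinct. This proves property 3.

Finally, let $K<\Pi$. The cycle that repeats $(\psi(K),K)$ has $I=0$ and rent $K$, so $g\le K$. If $g=K$, we may take it as $C^*$. It has $S_1>0$ and equals its own tail, so Step 3 gives $Q(\delta\eta)=\delta\eta I(C^*)-G(C^*)=0$. This contradicts the choice of $\eta$. Hence $g<K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:thr}}

\begin{proof}
If $K<\Pi$, the cycle that repeats $(\psi(u),u)$ with $u=\max\{\mu,K\}$ shows that $g<\Pi$. If $K\ge M$, then $g\ge M\ge\Pi$. This settles $n=1$. So let $n\ge2$ and $K\ge\Pi$, and define
\[
\Gamma(x)=(1-\delta)\max\Big\{\sum_j\delta^jz_j:\ 0\le z_j\le D,\ \sum_jz_j\le x\Big\}.
\]
The maximum is attained by filling the earliest coordinates first. Hence $\Gamma$ is continuous, concave and strictly increasing, with $\Gamma(0)=0$ and $\Gamma(x)\le(1-\delta)x$. Also $\bar K=\Pi+\Gamma(d)$.

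Suppose that $K<\bar K$. Choose $z_0,\dots,z_{N-1}\in[0,D]$ with $\sum_jz_j<d$ and $(1-\delta)\sum_j\delta^jz_j>K-\Pi$. Use the pair $(0,\Pi+z_j)$ for $j<N$, and then repeat $(\alpha,\Pi-d\alpha)$, which is admissible for small $\alpha>0$. This cycle has $\sum_jS_j(u_j-\Pi)=\sum_jz_j-d<0$. As $\alpha\to0$,
\[
I\to\sum_j\delta^jz_j-\frac{K-\Pi}{1-\delta}>0 .
\]
Thus $g<\Pi$.

For the converse, note that $g$ is non-decreasing in $K$. So it suffices to rule out $g<\Pi$ at $K=\bar K$. Suppose that it holds, put $\kappa=\Gamma(d)$, and take a cycle with rent $g$ from Lemma \ref{lem:shape}. The indices with $S_j>0$ and $u_j>\Pi$ form an initial segment $\{j<N\}$, on which $\alpha_j=0$ and $S_j=1$. With $e_j=u_j+d\alpha_j-\Pi\ge0$, let
\[
X=\sum_{j<N}(u_j-\Pi),\qquad Y=\sum_{j\ge N}S_je_j .
\]
By \eqref{eq:tel}, $X+Y-d=\sum_jS_j(u_j-\Pi)<0$. Also by \eqref{eq:tel}, the inequality $I\ge0$ can be written as
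\[
\kappa\le\sum_j\delta^jS_j\big[(1-\delta)(u_j-\Pi)+\delta\kappa\alpha_j\big].
\]
For $j\ge N$ with $S_j>0$ we have $u_j\le\Pi$. Since $1-\delta\ge\kappa/d$, the bracket is then at most $(\kappa/d)e_j$. Concavity and $Y\le d$ give $(\kappa/d)Y\le\Gamma(Y)$. Therefore
\[
\kappa\le(1-\delta)\sum_{j<N}\delta^j(u_j-\Pi)+\delta^N\Gamma(Y)\le\Gamma(X+Y)<\Gamma(d)=\kappa .
\]
The second inequality follows by appending a maximizer for $\Gamma(Y)$ to the numbers $u_j-\Pi$, $j<N$. This is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gen}}

\begin{proof}
Fix a general mechanism and a best response. We first modify the sender's strategy in two ways. Neither changes the expected payoffs or the law of what the platform observes, so the result is still a best response.

First, every user follows every price in $[\mu,v_1]$, and the platform does not observe prices. We may therefore replace any price in $(\mu,v_1)$ by a private lottery over $\mu$ and $v_1$ with the same mean, the sender continuing as if it had used the original price.

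Second, in a period with price $\mu$ the feedback is always the same. The quality in that period, which determines the recommendation and the sale, is thus independent of what the platform observes. We may let the sender discard this outcome, and simulate an independent copy later if its strategy calls for it.

Let $\F_t$ be the information that the sender has retained at the end of period $t-1$, before it learns that period's expulsion decision. Let $P_t$ be its price in period $t$, with $P_t=\infty$ after expulsion, and let $Z_t$ be the valuation of the user in period $t$. Define
\[
R_t=\{P_t=\mu\},\qquad u_t=\E[\min\{Z_t,P_t\}\mid\F_t]\in[\mu,M].
\]
The valuation $Z_t$ is independent of $\F_t$ and of the earlier expulsion decisions. So, given $\F_t$, the users expect exactly $M-u_t$ in period $t$. The sender expects at most $u_t$, where we use $\bar u<M$ for the case of expulsion. Off $R_t$ we have $\min\{Z_t,P_t\}\ge v_1$. Hence $u_t\ge v_1-d_1\Prob(R_t\mid\F_t)$, which gives $\Prob(R_t\mid\F_t)\ge\psi_1(u_t)$.

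Let $V_{t+1}$ be the sender's expected continuation payoff given $\F_{t+1}$. It is at most $W_{t+1}$, defined as in Lemma \ref{lem:avg}. On $R_t$, the information $\F_{t+1}$ is already known when the price is chosen. So the sender can deviate to the price $v_1$ on the event $R_t\cap\{V_{t+1}<K\}$.

Under this deviation a low-quality product is sold with probability $d_1$, independently of the type and of the past. If it is not sold, the platform sees the same history as without the deviation, and the sender obtains $V_{t+1}$ by continuing as before. If it is sold, the sender secures at least $\bar u$ by setting the price $v^*$ until expelled, because $\Pi>\bar u$. The gain from deviating is therefore at least
\[
(1-\delta)d_1-\delta d_1(V_{t+1}-\bar u)=\delta d_1(K-V_{t+1})>0 .
\]
So the event has probability zero, and $W_{t+1}\ge K$ almost surely on $R_t$.

The proof of Lemma \ref{lem:avg} uses only that $\psi$ is convex and continuous and satisfies \eqref{eq:slope}. It therefore applies with $(\psi_1,v_1,d_1,g_1)$ in place of $(\psi,\Pi,d,g)$, and gives the stated bound.
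\end{proof}

\end{document}
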